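# A SHORT PROOF OF THE INTERVAL ERROR ENCLOSURE FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Alefeld and Wang showed that the error of an approximate solution of a nonlinear complementarity problem solves a linear system with interval data, given bounds for the Jacobian on the segment from the approximation to the solution. We prove this theorem in a few lines, without nonsmooth analysis or case distinctions. Their norm bounds for an interval of P-matrices follow at once. Their upper bound under a merely pointwise P-matrix assumption is false as stated. We give a counterexample, and prove that bound for monotone norms when the assumption holds on the box spanned by the two points.*

**Keywords** Error bound; Linear interval system; Nonlinear complementarity problem; P-matrix.

**AMS Subject Classification** 90C33; 65G30; 65K10.

## 1. INTRODUCTION

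For a mapping $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem $NCP(f)$ asks for a vector $x^*$ with

$$x^*\ge0,\qquad f(x^*)\ge0,\qquad (x^*)^Tf(x^*)=0.$$

Fix $\Delta=\operatorname{diag}(\delta_i)$ with all $\delta_i>0$. The solutions are the zeros of the residual

$$h_\Delta(x):=\min\{x,\Delta f(x)\}.$$

If $f(x)=Mx+\Phi(x)$ with $\Phi(x)=(\Phi_i(x_i))$, the problem is called almost linear and is written $ALCP(\Phi,M)$.

Alefeld and Wang [3] estimate the error $\hat x-x^*$ of an approximation $\hat x$ from its residual. Their main theorem [3, Theorem 3.8] states that the error solves a linear system whose right-hand side is $h_\Delta(\hat x)$ and whose matrix lies in an interval matrix formed from bounds for $f'$. Their argument uses Rademacher's theorem, a description of Clarke's generalized Jacobian of $h_\Delta$, and a nonsmooth mean value theorem.

More elementary tools are available. Alefeld, Chen, and Potra [1, 2] construct slopes of the residual by distinguishing which argument attains the minimum at each of two points. The closest work is that of Chen and Xiang [4] on the linear problem. They express a difference of two minima as a convex combination of the differences of the arguments, with a weight given by a three-case formula. Wu and Wang [11, Lemma 3.1] extend this identity to several arguments by the nonsmooth mean value theorem. The shortest route to the main theorem that we know from this literature is to combine the identity of [4] with the usual averaged Jacobian.

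We keep the averaged Jacobian and dispense with constructing and verifying the weights. The minimum is isotone and commutes with adding the same vector to both arguments, and these two properties suffice. Their joint use is classical in other settings; see Crandall and Tartar [6]. The inequality they yield, (3.3) below, also has a known equivalent form as a product inequality, which underlies the error bound of Mathias and Pang [8]; see also [11, proof of Theorem 3.4]. Our contribution to the main theorem is thus its shorter derivation.

Section 2 fixes the notation. Section 3 proves the main theorem under its original hypotheses and derives its consequences. Section 4 treats the almost linear problem. Section 5, on which nothing earlier depends, disproves the upper bound of [3, Theorem 3.15] and establishes it for boxes and monotone norms. Section 6 summarizes the results.

## 2. PRELIMINARIES AND NOTATIONS

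Inequalities, absolute values, minima, and maxima of vectors and matrices are taken entrywise, and $[L,U]:=\{A:L\le A\le U\}$. Matrix norms are subordinate to the vector norm in use. A norm is *monotone* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. All $p$-norms are monotone.

For $d\in[0,1]^n$ we write $D=\operatorname{diag}(d_i)$ and

$$J(d,A):=I-D+D\Delta A.$$

A matrix $A$ is a *P-matrix*, written $A\in\mathcal P_n$, if every $v\ne0$ has an index $i$ with $v_i(Av)_i>0$. At that index,

$$v_i(J(d,A)v)_i=(1-d_i)v_i^2+d_i\delta_iv_i(Av)_i>0.\tag{2.1}$$

Hence $J(d,A)$ is nonsingular for $A\in\mathcal P_n$.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *H-matrix* if $\langle A\rangle$ has a nonnegative inverse. The H-matrices with positive diagonal form the set $\mathcal H_n^+$.

We shall use three standard facts, none of them in the proof of the main theorem.

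- **(F1)** $A$ is an H-matrix if and only if $\langle A\rangle w>0$ for some $w>0$ [9].
- **(F2)** $A\in\mathcal P_n$ if and only if all its principal minors are positive [5, Section 3.3].
- **(F3)** If $A\in\mathcal P_n$, then $\min\{w,Aw+q\}=0$ has a solution $w$ for every $q$ [5, Section 3.3].

Throughout, $x^*$ solves $NCP(f)$, the vector $\hat x\in\mathbb R^n$ is arbitrary, and

$$e:=\hat x-x^*,\qquad h:=h_\Delta(\hat x).$$

As in [3], $\mathcal D$ is a set containing the segment from $x^*$ to $\hat x$, the mapping $f$ is continuously differentiable at the points of $\mathcal D$, and real matrices $L=(l_{ij})$, $U=(u_{ij})$ are given with

$$L\le f'(x)\le U\qquad\text{for all }x\in\mathcal D.\tag{2.2}$$

## 3. ERROR ESTIMATION FOR $NCP(f)$

Let $[J]$ be the smallest interval matrix containing both $I$ and $[\Delta L,\Delta U]$, that is,

$$[J]_{ij}=\begin{cases}[\delta_i\min\{0,l_{ij}\},\ \delta_i\max\{0,u_{ij}\}],&j\ne i,\\ [\min\{1,\delta_il_{ii}\},\ \max\{1,\delta_iu_{ii}\}],&j=i.\end{cases}\tag{3.1}$$

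This is the matrix (3.5) of [3].

**Theorem 3.1** ([3, Theorems 3.8 and 3.18]). *Under the assumptions of Section 2, there is a matrix $J\in[J]$ with*

$$J(\hat x-x^*)=h_\Delta(\hat x).$$

**Proof.** Put

$$A:=\int_0^1f'(x^*+te)\,dt\in[L,U],\qquad b:=\Delta Ae,\qquad y^*:=\Delta f(x^*).\tag{3.2}$$

Then $\Delta f(\hat x)=y^*+b$, so $h=\min\{x^*+e,\ y^*+b\}$. Since $\min\{x^*,y^*\}=0$, we have $\min\{x^*+c,\ y^*+c\}=c$ for every vector $c$. Replacing both $e$ and $b$ by their minimum, and then by their maximum, therefore gives

$$\min\{e,b\}\le h\le\max\{e,b\}.\tag{3.3}$$

Thus $h_i=(1-d_i)e_i+d_ib_i$ for some $d_i\in[0,1]$, which means that

$$h=J(d,A)e.\tag{3.4}$$

Each entry of $J(d,A)$ lies between the corresponding entries of $I$ and $\Delta A$, so $J(d,A)\in[J]$. □

**Remark 3.2.** The same proof applies to the problem with finite bounds $\alpha\le x\le\beta$. Its residual is the componentwise median of $x-\alpha$, $x-\beta$, and $\Delta f(x)$. The median is also isotone and commutes with a common translation of its arguments, so (3.3) still holds.

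Norm bounds can be read off from (3.4). Part 1 below gives the lower bound of [3, Theorem 3.15]. Part 2 with $\mathcal D=\mathbb R^n$ is [3, Theorem 3.20].

**Corollary 3.3.** *The following statements hold in every norm.*

1. *We have*
$$\|h\|\le\sup_{d\in[0,1]^n,\ x\in\mathcal D}\|J(d,f'(x))\|\,\|e\|.$$
2. *If $[L,U]\subset\mathcal P_n$, then, with both maxima over $d\in[0,1]^n$ and $A\in[L,U]$,*
$$\frac{\|h\|}{\max\|J(d,A)\|}\le\|e\|\le\max\|J(d,A)^{-1}\|\,\|h\|.$$

**Proof.** The matrix in (3.4) equals $\int_0^1J(d,f'(x^*+te))\,dt$, which gives part 1. In part 2, every $J(d,A)$ is nonsingular by (2.1), and the maxima exist by compactness. Take norms in $h=J(d,A)e$ and $e=J(d,A)^{-1}h$. □

For completeness we include the criterion for $[J]$ to contain no singular matrix. The comparison argument is essentially that of [3]. Define $C=(c_{ij})$ by

$$c_{ii}:=l_{ii},\qquad c_{ij}:=-\max\{|l_{ij}|,|u_{ij}|\}\quad(j\ne i).$$

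**Proposition 3.4** ([3, Theorems 3.11 and 3.19]). *If $[L,U]\subset\mathcal H_n^+$ and $\delta_iu_{ii}\le1$ for all $i$, then $[J]\subset\mathcal H_n^+$.*

**Proof.** The matrix $C$ is the comparison matrix of a member of $[L,U]$. By (F1), $Cw>0$ for some $w>0$. Since $0<\delta_il_{ii}\le1$, (3.1) shows that each $J\in[J]$ has positive diagonal and satisfies $\langle J\rangle\ge\Delta C$. Hence $\langle J\rangle w>0$, and (F1) applies. □

We record one more consequence of (3.3). Let $S$ be a diagonal matrix with diagonal entries $\pm1$ such that $Se=|e|$. Each $(Sh)_i$ lies between $|e_i|$ and $(Sb)_i$, so

$$\min\{|e|,Sb\}\le|h|.\tag{3.5}$$

## 4. THE SPECIAL CASE $ALCP(\Phi,M)$

In [3], the computable norm bounds for the almost linear problem rely on an estimate for inverse matrices from [4]. They can instead be obtained directly from (3.5). For the linear problem, the norm bound below is due to Chen and Xiang [4], and componentwise bounds were studied by Wang and Yuan [10].

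**Theorem 4.1.** *Let $f(x)=Mx+\Phi(x)$, where $M\in\mathcal H_n^+$ has diagonal part $\Lambda$ and $\Phi(x)=(\Phi_i(x_i))$. Suppose that $\Phi'(x)\ge\Phi_1'\ge0$ on the segment from $x^*$ to $\hat x$, for a constant diagonal matrix $\Phi_1'$. Put*

$$G:=(\langle M\rangle+\Phi_1')^{-1}\max\{\Lambda+\Phi_1',\Delta^{-1}\}.$$

*Then $|e|\le G|h|$. In particular, $\|e\|_p\le\|G\|_p\|h\|_p$ for $1\le p\le\infty$.*

**Proof.** Let $N:=\langle M\rangle+\Phi_1'$. By (F1), $N$ has a nonnegative inverse. The matrix $A$ in (3.2) is $M$ plus a diagonal matrix that is at least $\Phi_1'$. Hence $N\le SAS$, and

$$(N|e|)_i\le N_{ii}|e_i|,\qquad (N|e|)_i\le(SAe)_i=\delta_i^{-1}(Sb)_i.$$

By (3.5), one of $|e_i|$ and $(Sb)_i$ is at most $|h_i|$. Thus $N|e|\le\max\{\Lambda+\Phi_1',\Delta^{-1}\}|h|$. Multiply by $N^{-1}$. □

**Remark 4.2.** The bounds (4.7) and (4.12) of [3] have an upper bound $\Phi_2'$ for $\Phi'$ inside the maximum, where we have $\Phi_1'$. Their constant is therefore at least $\|G\|_p$. Finding a box that contains $x^*$, as in [3, Theorem 4.1], is a separate question that we do not revisit.

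## 5. THE UPPER BOUND WITH POINTWISE JACOBIANS

Theorem 3.15 of [3] also asserts that

$$\|e\|\le\max_{d\in[0,1]^n,\ x\in\mathcal D}\|J(d,f'(x))^{-1}\|\,\|h\|\tag{5.1}$$

whenever (2.2) holds and $f'(x)\in\mathcal P_n$ for all $x\in\mathcal D$. This is deduced from [3, Proposition 3.6], which claims (3.4) with $A=f'(\xi)$ for a single $\xi\in\mathcal D$. Both assertions fail.

**Example 5.1.** Let $\mathcal D$ be the segment from $x^*=(0,0)^T$ to $\hat x=(2,2)^T$, and let

$$f(x)=\begin{pmatrix}x_1+x_2+x_2^2-x_2^3\\ x_2-7x_1+5x_1^2-x_1^3\end{pmatrix}.$$

For $|s|\le1$,

$$f'(1+s,1+s)=\begin{pmatrix}1&-4s-3s^2\\4s-3s^2&1\end{pmatrix}.$$

The determinant is $1+16s^2-9s^4\ge1$, so $f'$ is a P-matrix on $\mathcal D$ by (F2). By compactness and (2.1), bounds (2.2) exist and the maximum in (5.1) is finite. However, $f(x^*)=f(\hat x)=0$, so $h=0$ while $e\ne0$. Thus (5.1) fails for every norm and every $\Delta$, and no $J(d,f'(\xi))$ with $\xi\in\mathcal D$ maps $e$ to $h$. By continuity, the same is true if $\mathcal D$ is a sufficiently small compact convex neighborhood of the segment.

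**Remark 5.2.** The cause is that the mean value theorem in [3, Theorem 2.2] is stated with a union of generalized Jacobians, where the convex hull of that union is needed. The statement of the main theorem is unaffected, because $[J]$ is convex.

The bound becomes true for monotone norms if the segment is replaced by a box. Our proof adapts the minimal-element argument that Gale and Nikaido [7] used for their univalence theorem.

**Theorem 5.3.** *Let the norm be monotone. Suppose that $\mathcal D$ contains the box $Q:=[\min\{x^*,\hat x\},\max\{x^*,\hat x\}]$ and that $f'(x)\in\mathcal P_n$ for all $x\in Q$. Then*

$$\|e\|\le K\|h\|,\qquad K:=\max_{d\in[0,1]^n,\ x\in Q}\|J(d,f'(x))^{-1}\|.$$

**Proof.** With $S$ as in (3.5), define

$$g(z):=S\Delta\bigl(f(x^*+Sz)-f(x^*)\bigr),\qquad z\in B:=[0,|e|].$$

Then $g(0)=0$, $g(|e|)=Sb$, and $g'(z)=S\Delta f'(x^*+Sz)S\in\mathcal P_n$. Since $S$ is an isometry and $I-D+Dg'(z)=SJ(d,f'(x^*+Sz))S$, we have

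$$\|v\|\le K\|(I-D+Dg'(z))v\|\qquad(v\in\mathbb R^n,\ z\in B,\ d\in[0,1]^n).\tag{5.2}$$

Suppose that $\|e\|>K\|h\|$. Choose a vector $r>0$ with $r\ge|h|/\|e\|$ and $\theta:=K\|r\|<1$. By (3.5), the set

$$Z:=\{z\in B\setminus\{0\}:\ \min\{z,g(z)\}\le\|z\|\,r\}$$

contains $|e|$. We show that $Z$ is compact and that $\sum_i z_i$ has no minimum on $Z$, which is a contradiction.

*Compactness.* Let $z\in Z$ and $p:=\max\{0,\min\{z,g(z)\}\}$. Then $0\le p\le\|z\|r$. Since $z\ge0$, each $p_i$ lies between $z_i$ and $g_i(z)$, so $p=(I-D)z+Dg(z)$ for some $d\in[0,1]^n$. Applying (5.2) with the Jacobian $g'(0)$ gives

$$\|z\|\le K\|p-D(g(z)-g'(0)z)\|\le\theta\|z\|+K\|g(z)-g'(0)z\|.$$

The last term is $o(\|z\|)$ as $z\to0$, so $Z$ is bounded away from $0$. As $Z\cup\{0\}$ is closed and bounded, $Z$ is compact.

*No minimum.* Let $z\in Z$, $\tau:=\{i:z_i>0\}$, and $W:=g'(z)$. The principal submatrix $W_{\tau\tau}$ is a P-matrix. By (F3), there is a $w$ with $\min\{w,\ W_{\tau\tau}(w+r_\tau)-r_\tau\}=0$. Set $v_\tau:=w+r_\tau$ and $v_i:=0$ for $i\notin\tau$. Then

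$$\min\{v_i,(Wv)_i\}=r_i\qquad(i\in\tau).$$

Take $d_i=1$ where $v_i>r_i$, and $d_i=0$ elsewhere. The vector $(I-D+DW)v$ equals $r$ on $\tau$ and vanishes outside $\tau$, so (5.2) gives $\|v\|\le\theta$.

For all sufficiently small $t>0$, the point $z^t:=z-tv$ lies in $B\setminus\{0\}$, and for $i\in\tau$,

$$\min\{z_i^t,g_i(z^t)\}\le\min\{z_i,g_i(z)\}-tr_i+o(t)\le(\|z\|-\theta t)r_i\le\|z^t\|r_i.$$

The middle inequality uses $z\in Z$ and $(1-\theta)r_i>0$. For $i\notin\tau$, the minimum on the left is at most $z_i^t=0$. Hence $z^t\in Z$, and its component sum is smaller than that of $z$. □

## 6. CONCLUDING REMARKS

- The interval enclosure of [3] follows, under its original hypotheses, from the fundamental theorem of calculus and the order inequality (3.3).
- The same inequality gives the two-sided bounds for an interval of P-matrices in every norm, and a componentwise bound for $ALCP(\Phi,M)$ with $M\in\mathcal H_n^+$ and $\Phi'\ge0$.
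- The pointwise upper bound (5.1) is false for general $\mathcal D$. It holds with the same constant when $\mathcal D$ is an interval vector and the norm is monotone, which includes the setting of [3, Theorem 4.6]. We have not settled whether it holds on boxes for norms that are not monotone.
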